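# Minimax Nonparametric Classification: The Cost of Keeping Interaction Splines Between 0 and 1

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of a conditional probability on $[0,1]^d$ by tensor-product splines that are required to take values in $[0,1]$. The target is a sum of functions of $r$ variables from a sufficiently large $L_2$ Sobolev ball of integer smoothness $\alpha$. Although the target obeys the same range restriction, the restriction lowers the order of $L_2$ approximation whenever $\alpha\ge3$ and $2\le r<d$. If also $d\ge2r+1$ and $\alpha\ge r+2$, the order is exactly $\alpha-r/2$ in place of $\alpha$. For all $\alpha\ge3$ and $2\le r<d$, Yang's penalized likelihood estimator with randomized labels, run on his spline models, misses the minimax rate by a power of the sample size $n$. For $r\ge2$, $d\ge2r+1$ and $\alpha>r(r+3)/2$, we find its exact exponents: the worst-case squared risk is $n^{-1+r/(2\alpha)+o(1)}$, and the worst-case regret of the plug-in classifier is the square root of this.

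**Index Terms**—Constrained approximation, functional ANOVA, minimax adaptive estimation, model selection, nonparametric classification, resolvability, tensor-product splines.

## I. Introduction

### A. Adaptation to Interaction and Smoothness

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^d$ and $Y\in\{0,1\}$. Write $f(x)=P(Y=1\mid X=x)$. Suppose that $f$ is a sum of functions of $r$ variables, each with $\alpha$ square integrable derivatives. The minimax squared $L_2$ risk is then of order $n^{-2\alpha/(2\alpha+r)}$, and the minimax classification regret is of order $n^{-\alpha/(2\alpha+r)}$ [15], [16]. Spline methods for such classes go back to Stone [14]; see also [7].

Yang [16] proposed to reach these rates without knowing $r$ or $\alpha$, by penalized likelihood over a list of spline models. Each model is restricted to its members with values in $[0,1]$. The labels are randomized, so that the likelihood behaves well near 0 and 1. Building on [18], he bounded the risk by an index of resolvability. For the Sobolev classes in his Theorem 3, he evaluated the index with the classical approximation error $m^{-\alpha}$, where $m$ is the number of basis functions per variable.

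That is the error of unrestricted splines. We ask whether the restricted splines, which the estimator uses, approximate equally well.

### B. The Effect of the Range Restriction

They do not. A function can touch both 0 and 1 in a pattern that leaves a low-order spline almost no freedom. An error confined to one small cell must then be repaired on a much larger set. In the worst case, the $L_2$ error has the same exponent as the supremum norm error. We prove that this loss passes to the selected estimator and, for large enough $d$ and $\alpha$, to its classifier. The general resolvability bound in [16] is not affected, but its application to interaction splines needs a change in the models.

In the supremum norm, a range restriction costs only a constant factor, since an approximant can be shrunk toward $1/2$. This rescaling appears in Després [4] and Kirby and Shapero [8], and it gives our upper bounds. The closest negative results concern positive linear operators [10], Jackson inequalities for positive approximation in one variable [6], and higher-order monotonicity [9]. We know of no earlier example in which a range restriction lowers the order of best spline approximation on a Sobolev ball of integer smoothness. The failures of maximum likelihood in [1] and [2] come from classes of large entropy, whereas ours occurs at arbitrarily high smoothness.

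Our construction borrows secret sharing [13], whose connection with low-degree approximation is developed in [3]. It also uses a doubling recursion of the kind that forces large weights in threshold functions (see [5]).

## II. Method of Estimation

### A. Target Classes

Let $\|\cdot\|$ be the $L_2$ norm. As in [16], $S_r(\alpha;C)$ consists of the sums $\sum_{|J|=r}g_J(x_J)$ with
$$\|g_J\|+\sum_{|\mathbf l|=\alpha}\|D^{\mathbf l}g_J\|^2\le C .$$
Put $\mathcal F=\{f\in S_r(\alpha;C):0\le f\le1\}$. The plug-in classifier of an estimator $\hat f$ has mean error probability regret
$$\mathrm{Reg}(f,\hat f)=E\int|2f-1|\,\mathbf 1\{\mathbf 1_{\hat f\ge1/2}\ne\mathbf 1_{f\ge1/2}\}\le2\big(E\|\hat f-f\|^2\big)^{1/2}.\tag{1}$$

### B. Spline Models

For $m\ge q$, let $\mathcal V(m,q)$ be the $m$-dimensional space of splines of degree less than $q$ on $[0,1]$, with simple, equally spaced interior knots. Step functions are taken right continuous.

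A model $I=(r',\mathbf q,\mathbf m)$ has an interaction size $1\le r'\le d$. Its linear space $\mathcal L_I$ is spanned by the products
$$v_1(x_{j_1})\cdots v_{r'}(x_{j_{r'}}),\qquad j_1<\dots<j_{r'},\quad v_i\in\mathcal V(m_i,q_i).$$
Its dimension $D_I$ lies between $\prod m_i$ and $2^d\prod m_i$. The model itself is $\mathcal M_I=\{s\in\mathcal L_I:0\le s\le1\}$.

The *full list* consists of all these models, and is the spline list of [16, Sec. V]. A model is *regular* if $r'=r$ and all the pairs $(m_i,q_i)$ equal one pair $(m,q)$. For a regular model define
$$\mathcal E(m,q)=\sup_{f\in\mathcal F}\ \inf_{s\in\mathcal M_I}\|f-s\|.$$

We use two standard bounds for unrestricted tensor-product quasi-interpolants of a function $g$ of $r$ variables [12, Chs. 12 and 13].

- **(A1)** If $g$ lies in a Sobolev ball with $\alpha>r/2$, and $q\ge\alpha$ is fixed, the error is $O(m^{-\alpha})$ in $L_2$ and $O(m^{-\alpha+r/2})$ in the supremum norm.
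- **(A2)** If $g$ is smooth and all $q_i$ equal a fixed $p$, the supremum norm error is $O(\sum_i m_i^{-p}\|\partial_i^pg\|_\infty)$.

### C. Model Selection Criterion

Replace each label, with probability $1/2$, by a fair coin. The new labels $\tilde Y_i$ have conditional probability $1/4+f/2$. The pair $(\hat I,\hat f)$ maximizes the log-likelihood of $1/4+s/2$ minus $\mathrm{pen}(I)$, over $I$ in the list and $s\in\mathcal M_I$. This is the estimator of [16, Theorem 2]. We allow any penalty with
$$16D_I\le\mathrm{pen}(I)\le c_{\mathbf q}D_I\log(nD_I),\qquad n\ge2.\tag{2}$$

Every penalty permitted in [16] meets the lower bound. Indeed, Assumption 1 there forces $A_k\ge0.0056\cdot12\sqrt2$, so the coefficient of the dimension exceeds 16. Since $A_k$ can be taken polynomial in $D_I$, the smallest permitted penalty also meets the upper bound.

### D. A Resolvability Bound

We need a version of the usual bound that also controls the size of the selected model.

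**Lemma 1.** For any list of spline models, any $f$, any $I$ in the list and any $s\in\mathcal M_I$,
$$E\|\hat f-f\|^2+\frac{E\,\mathrm{pen}(\hat I)}n\le c_d\log n\left(\|s-f\|^2+\frac{\mathrm{pen}(I)}n\right).$$

*Proof:* Put $g_i=1/4+f(X_i)/2$ and $\zeta_i=\frac38(\tilde Y_i-g_i)/(g_i(1-g_i))$. Given the features, the $\zeta_i$ are independent and centered, with ranges of length at most 2.

For $u\in\mathcal M_{I'}$, let $\Lambda(u)$ be the log-likelihood ratio against the truth, and let $\Delta_i(u)=(u-f)(X_i)/2$. Let $\Pi_{I'}$ project onto the span of these vectors, which has dimension at most $D_{I'}+1$. Taylor's formula gives
$$\Lambda(u)\le\tfrac83\langle\zeta,\Delta(u)\rangle-\tfrac89|\Delta(u)|^2\le4|\Pi_{I'}\zeta|^2-\tfrac49|\Delta(u)|^2.$$
Hoeffding's lemma and Gaussian integration give $E\exp(|\Pi_{I'}\zeta|^2/4)\le2^{(D_{I'}+1)/2}$. At most $dD^{2d}$ models have dimension at most $D$. Hence $Z=\sup_{I'}(4|\Pi_{I'}\zeta|^2-8D_{I'})$ satisfies $Ee^{Z/16}=O(1)$. The definition of $\hat f$ yields
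$$\tfrac49|\Delta(\hat f)|^2+\tfrac12\mathrm{pen}(\hat I)\le Z+\mathrm{pen}(I)-\Lambda(s),$$
and $-E\Lambda(s)\le\frac43n\|s-f\|^2$.

It remains to pass to the $L_2$ norm. Since $e^{-t}\le1-t/2$ on $[0,1]$, each fixed $u$ satisfies
$$E\exp\big(n\|u-f\|^2/2-4|\Delta(u)|^2\big)\le1.$$
Each $\mathcal M_{I'}$ has a supremum norm $1/n$-net of size at most $(3n)^{D_{I'}}$. Summing over nets and models gives
$$nE\|\hat f-f\|^2/2\le4E|\Delta(\hat f)|^2+2\log(3n)\,ED_{\hat I}+O(1).$$
The lemma follows. ∎

## III. Main Results

Throughout, $\alpha\ge3$ is an integer, $2\le r<d$, and $C$ is at least a constant $C_0(\alpha,r,d)$. Put
$$k_0=\min(r,d-r+1),\qquad\gamma=\tfrac12+\max(2,\alpha-k_0/2),\qquad\beta=\alpha-r/2.$$
Note that $\gamma\le\alpha-1/2$.

### A. Approximation Error

**Theorem 1.** As $m\to\infty$, the following hold.

(a) $\mathcal E(m,q)\ge m^{-\gamma-o(1)}$, uniformly in $1\le q\le m$.

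(b) If $d\ge2r+1$, $\alpha\ge r+2$ and $q\ge\alpha$ is fixed, then $\mathcal E(m,q)=m^{-\beta+o(1)}$.

### B. Risk of the Estimator and the Classifier

The criterion is free to choose higher interactions, higher degrees or unequal numbers of knots. This freedom does not restore the minimax rate.

**Theorem 2.** Assume (2).

(a) With the full list,
$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2\ge n^{-\frac{2\alpha}{2\alpha+r+1/(2\alpha-1)}-o(1)}.$$

(b) With the list of regular models,
$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2\ge n^{-\frac{2\gamma}{2\gamma+r}-o(1)}.$$

**Theorem 3.** Assume (2), $d\ge2r+1$ and $\alpha>r(r+3)/2$. With the full list,
$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2=n^{-1+\frac r{2\alpha}+o(1)},\qquad\sup_{f\in\mathcal F}\mathrm{Reg}(f,\hat f)=n^{-\frac12+\frac r{4\alpha}+o(1)}.$$

*Remarks:*

1) For pairwise interactions with $d=5$ and $\alpha=6$, the squared risk has exponent $5/6$, against the minimax $6/7$. With regular models the gap can be much larger. For even $r$, $d\ge2r-1$ and $\alpha=r/2+2$, the minimax exponent exceeds $1/2$, while Theorem 2(b) allows at most $5/(5+r)$.

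2) For $r=2,3$ the condition $\alpha\ge3$ is sharp. Cell averaging and multilinear interpolation preserve both the range and the interaction size. The first has error $O(m^{-1})$ when $\alpha=1$. The second has error $O(m^{-2})$ when $\alpha=2$ and $r\le3$.

3) For $\alpha>r/2$ there is a simple repair. Fit splines with values in $[-1/4,5/4]$, and truncate to $[0,1]$ afterwards. The fitted probabilities of the randomized labels stay in $[1/8,7/8]$. The approximants in (A1) are eligible for large $m$, so the argument of [16] applies.

4) The list in [16, Theorem 3] also contains neural networks, which play no part in its argument for Sobolev classes. Section V.D shows that our Theorem 3 remains true when ramp networks with a suitable permitted penalty are added. We do not treat other sigmoids.

5) We do not determine the exact exponents outside the ranges of Theorems 1(b) and 3. The classification lower bound is proved only in the range of Theorem 3.

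## IV. Construction of the Conditional Probability

We work with $F=2f-1$, and call $s\in\mathcal L_I$ *admissible* if $|s|\le1$.

The function $F$ will have a smooth part that exceeds 1 and falls below $-1$ at alternating points of a small grid. These violations occur at different values of some auxiliary variables. Small bumps on the grid remove them, but the bumps are too fine for the splines to follow. A spline must therefore use the auxiliary variables to tell the two kinds of violation apart. We arrange that this takes so many variables that few or none remain to localize the repair.

Fix a small $\varepsilon>0$, let $h\to0$, and put
$$w=h^\varepsilon,\qquad p=\lceil2\alpha/\varepsilon\rceil.$$
All claims below are for sufficiently small $h$. Implied constants may depend on $\alpha,r,d,\varepsilon$. In an exponent, the constant in $O(\varepsilon)$ depends only on $\alpha,r,d$.

### A. An Inequality for Splines of Any Degree

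**Lemma 2.** (a) For all $m\ge q$ and $v\in\mathcal V(m,q)$, the piecewise derivative satisfies $|v^{(p)}|\lesssim m^p\|v\|_\infty$ on $[1/3,2/3]$.

(b) Let $s$ be admissible and $i\le j\le r'$. Take $p$th differences of $s$, with step $t$, in each of $x_1,\dots,x_j$, using points of $[1/3,2/3]$. If the points in direction $i$ lie in one polynomial piece of $\mathcal V(m_i,q_i)$, the result is $O((m_it)^p)$. The same holds for a $p$th difference in $x_d$ alone, with the space $\mathcal V(m_{r'},q_{r'})$.

*Proof:* (a) We may assume $q>p$ and $\|v\|_\infty=1$. Use B-splines with $q$-fold knots at the endpoints. For any knot sequence, the B-spline coefficients are at most $q2^q\|v\|_\infty$ in absolute value [11].

A B-spline of order $j$ whose support meets $[1/4,3/4]$ has support of length at least $\min(j/m,1/4)$. By the B-spline differentiation formula, each differentiation therefore multiplies the largest coefficient of such B-splines by at most $8m$. With $a=q-1$, this gives
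$$|v^{(a)}|\le q2^q(8m)^a\le(64m)^a\quad\text{on }[1/4,3/4].$$

If $a=p$ we are done. Otherwise take the Taylor polynomial of $v$ of degree $a-1$ at $x\in[1/3,2/3]$. Within distance $a/(64em)$ of $x$, its error is at most $(a/e)^a/a!\le1$, so it is bounded by 2 there. Bernstein's inequality, applied $p$ times on shrinking intervals, bounds its $p$th derivative at $x$ by $O(m^p)$.

(b) The differences in the other $j-1$ variables remove every product that lacks one of them. In a remaining product, $x_i$ is either absent or in position $i$. What remains is thus a bounded member of $\mathcal V(m_i,q_i)$ as a function of $x_i$, and (a) applies. For the last claim, $x_d$ can occur only in position $r'$. ∎

### B. Two Sharing Schemes

For $2\le k\le r$, let $\Omega=\{0,\dots,2p+1\}^k$, with addition modulo $2p+2$. Put
$$\sigma_\omega=(-1)^{\omega_1+\dots+\omega_k},\qquad b=\max(2,\alpha-k/2),\qquad\delta=h^bw^{\alpha+2},\qquad\theta=w^{\alpha+1}.$$
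A scheme encodes a secret $\omega\in\Omega$ as a random word. The letters of the word are called *shares*, and each carries a *color* in $\mathbb Z_3=\{-1,0,1\}$. A word is *valid* if it has positive probability for some secret. Certain sets of shares are designated as *views*.

*1) The Plain Scheme:* Here $k\le k_0$. Draw $t_1,\dots,t_{r-1}\in\Omega$ uniformly subject to $\sum t_i=\omega$. Independently, draw signs $\xi_1,\dots,\xi_{r-1}$ uniformly subject to $\prod\xi_i=\sigma_\omega$. Share $i$ is $(t_i,\xi_i)$, with color $\xi_i$. The only view consists of all the shares. Set
$$B=1,\qquad\rho=\delta h^{1/2}w^{r+1}.$$

*2) The Refined Scheme:* Here $k=r$, $d\ge2r+1$ and $\alpha\ge r+2$, so $b=\beta\ge3$. Let $B=2^L$ be the largest power of 2 not exceeding $h^{2-\beta}$, and set
$$\rho=\delta w^{r/2-1/4}.$$

Run the plain scheme, and replace its first share by three *new* shares. Each new share has one entry for every $\omega'\in\Omega$. The entries for different $\omega'$ are generated independently, as follows.

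- Draw $g\in\{0,\dots,L-1\}$ with probability proportional to $2^{-g}$, and draw $c$ uniformly from $\mathbb Z_3$.
- Put $u=0$ if $\omega'=t_1$. Otherwise draw $u$ uniformly from $\{1,2\}$.
- Let $(g_1,g_2)$ be $(g,g)$, $(g+1,0)$ or $(0,g+1)$, according as $u=0,1,2$.
- The three entries are $(g_1,c+u)$, $(g_2,c+u)$ and $(g,c)$.

The new shares receive the colors $\zeta+\xi_1$, $\zeta+2\xi_1$ and $\zeta$, with an independent uniform $\zeta\in\mathbb Z_3$. Number them $1,2,3$, and number the $r-2$ *old* shares $4,\dots,r+1$. For $j=1,2,3$, the view $J_j$ consists of all shares except $j$.

In both schemes there are $h^{-o(1)}$ possible letters, and
$$B\delta h^{-2}=o(\theta),\qquad w^p=o(\delta h),\qquad\delta h=o(\rho),\qquad\rho=o(\delta).\tag{3}$$

**Lemma 3.** Both schemes have the following properties.

(a) A valid word determines its secret $\omega$. The colors in any one view determine $\sigma_\omega$, by a rule that does not depend on $h$ or $\varepsilon$.

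(b) If every view of a word agrees with some valid word, then the word is valid.

(c) On valid words, the indicator that the secret equals $\omega$ is a sum of at most three functions. Each depends on $r-1$ shares and is bounded by $B$.

(d) In the plain scheme, the law of any proper subset of the shares is independent of $\omega$. In the refined scheme, this holds for any subset that omits an old share. Moreover, the laws of any subset of at most $r-1$ refined shares under two secrets are within $2/B$ in total variation.

*Proof:* The plain case is immediate, so consider the refined scheme.

Share 3, the values $c+u$ and the old shares determine every $u$. They therefore determine $t_1$, $\omega$, $\xi_1$ and the whole valid word. The cyclic difference of any two new colors is $\xi_1$. This proves (a).

For (b), the view $J_3$ shows that shares 1 and 2 contain the same values $c+u$. The valid words matching $J_1$ and $J_2$ therefore coincide, and they equal the given word.

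For (c), use the identity
$$\mathbf 1\{u=0\}=(1-2^{g_1})+(1-2^{g_2})+(2^{g+1}-1)$$
at the entry $\omega'=\omega-\sum_{i\ge2}t_i$. Each summand depends on one new share and the old shares.

For (d), a subset that omits an old share is generated from a proper subset of the plain shares. Any other subset of size at most $r-1$ contains at most one new share. The color and the $\mathbb Z_3$ values in that share are independent and uniform. When $u$ is uniform on $\{1,2\}$, each of $g_1,g_2$ has the same probabilities as $g$ on $\{1,\dots,L-1\}$, and has mass at most $2^{-L}$ at $L$. Its law is thus within $1/B$ of the law of $g$. Changing $t_1$ affects the laws of only two entries. ∎

### C. The Function

Write $x'=(x_1,\dots,x_k)$, and assign the coordinate $z_i=x_{k+i}$ to share $i$.

Fix three smooth functions with values in $[0,1]$ and disjoint supports in $(0,1/2)$, one for each color. Each equals 1 on an interval, its *plateau*. For each letter $a$, take a translate $\varphi_a$ of a rescaled fixed bump, with values in $[0,1]$, a plateau of length $w$ and a support of length $3w$. Place these supports disjointly, each inside the plateau of its color.

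We *extend* a function $A$ of some shares $J$ to the smooth function
$$\sum_{a_J}A(a_J)\prod_{i\in J}\varphi_{a_i}(z_i).$$
Functions of colors are extended in the same way, using the three fixed functions. Define:

- $\Psi_j$, the extension of the color rule for view $j$, so that $|\Psi_j|\le1$;
- $P_j$, the extension of the indicator that view $j$ agrees with a valid word;
- $\Psi$, $P$ and $T$, the averages over views of $\Psi_j$, $P_j$ and $\Psi_jP_j$;
- $A_\omega$, the sum of the extensions of the functions in Lemma 3(c).

Let $y_\omega=(\frac12,\dots,\frac12)+h\omega$. Fix a smooth $\psi:\mathbb R^k\to[0,1]$ that equals 1 on the ball of radius $1/4$ and is supported inside the ball of radius $1/2$. Fix a smooth nondecreasing $\lambda$ that is constant on $[0,1/8]$ and is the identity on $[1/3,1]$. Applying $\lambda$ coordinatewise, put
$$G(x')=-\delta\sum_\omega\sigma_\omega\psi\Big(\frac{x'-y_\omega}h\Big),\qquad Q_\omega(x')=\sigma_\omega\delta\Big(1-\frac{16|\lambda(x')-y_\omega|^2}{h^2}\Big).$$
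Then
$$\sigma_\omega(Q_\omega+G)\le0\quad\text{everywhere}.\tag{4}$$
Indeed, within distance $h/4$ of $y_\omega$ we have $\sigma_\omega G=-\delta$. Between distances $h/4$ and $h/2$, both terms are nonpositive. Farther away, $\sigma_\omega Q_\omega\le-3\delta$ and $|G|\le\delta$.

Let $W(x',z)=\sum_\omega A_\omega(z)Q_\omega(x')$. By (3), $\|W\|_\infty=o(\theta)$.

In the plain scheme put $H=0$. In the refined scheme, $H$ will create regions where $F$ is close to the decision threshold. Fix a smooth $\eta$ with $|\eta|\le1$, supported in $(2/3,1)$ and equal to $\pm1$ on intervals $K_\pm$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[2/3,1]$. With $j+1$ taken cyclically in $\{1,2,3\}$, put
$$H(z)=-\sum_{j=1}^3\Big[\big(\tfrac13-\tfrac\delta8\big)\eta(z_j)\chi(z_{j+1})+\eta(z_j)^2W(0,z)\Big].$$

Finally, with $M=w\rho^{-1/\alpha}$, define
$$F_0=(1-\theta)\Psi+\theta T+W+H,\qquad R=\tfrac12\prod_{i=1}^r\cos(\pi Mx_i)+\tfrac12\cos(\pi Mx_d),$$
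$$F=(1-\rho)(F_0+G)+\rho R.$$
We have $\|G\|=O(\delta h)$ and $\|F-F_0\|=O(\rho)$. The derivatives of order $p$ of $F_0$ and $T$ are $O(w^{-p})$.

**Lemma 4.** (a) The function $f=(1+F)/2$ belongs to $\mathcal F$ if $C\ge C_0(\alpha,r,d)$.

(b) If $\kappa:[0,1]\to[0,1]$ equals 1 within distance $(2p+2)h$ of $1/2$, then $|F_0-\delta\kappa(x_1)T|\le1$.

*Proof:* Each $Q_\omega$ is a sum of univariate functions, so $F$ is a sum of functions of at most $r$ variables. The terms $\Psi_j$ and $\eta(z_j)\chi(z_{j+1})$ do not depend on $h$ or $\varepsilon$. The terms $\theta T$, $W$, $\eta^2W(0,\cdot)$ and $\rho R$ tend to zero in $C^\alpha$, summand by summand. The derivatives of $G$ of order $\alpha$ have $L_2$ norm $O(\delta h^{k/2-\alpha})=o(1)$. This gives the Sobolev bound, with $C_0$ independent of $\varepsilon$.

It remains to bound $|F_0+G|$ and $|F_0-\delta\kappa T|$ by 1. There are three cases.

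First, in the refined scheme, suppose that $\eta(z_j)\ne0$ for some $j\le3$. Among the three functions $\Psi_i$, only $\Psi_j$ can be nonzero. At most one of the products $\eta(z_i)\chi(z_{i+1})$ is nonzero. Both quantities are therefore at most $2/3+o(1)$. In the remaining cases $H=0$.

Second, suppose that some $P_j(z)=0$. Then both quantities are at most $1-\theta/3+o(\theta)$.

Otherwise, Lemma 3(b) gives a valid word $(a_i)$ with $\mu=\min_i\varphi_{a_i}(z_i)>0$. Let $\omega$ be its secret. Every $\Psi_j$ equals $\sigma_\omega$, and $1-P\ge(1-\mu)/3$. Lemma 3(c) gives
$$|W-Q_\omega|\lesssim B\delta h^{-2}(1-\mu)=o(\theta)(1-P).$$
Thus
$$1-o(1)\le\sigma_\omega F_0\le1+\sigma_\omega Q_\omega-\tfrac\theta2(1-P).$$
Now (4) proves (a). For (b), use $\sigma_\omega T=P$, $\sigma_\omega Q_\omega\le\delta\kappa$ and $\delta\le\theta/2$. ∎

### D. A Lower Bound for Admissible Splines

For a model with $r'=r$, consider the sum of the spaces $\mathcal V(m_i,q_i)$ and the quadratics, restricted to $(1/3,2/3)$. Let $\Gamma$ be the largest ratio of the supremum norm to the $L_2$ norm on this space.

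For polynomials of degree less than $q$ on an interval of length $t$, the ratio is at most $qt^{-1/2}$. With $\bar m=\max m_i$, distinct breakpoints are at least $1/(3\bar m^2)$ apart. In a regular model they are at least $1/(3m)$ apart. Hence
$$\Gamma\le6\bar m^2,\qquad\text{and}\qquad\Gamma=O(\sqrt m)\ \text{ for regular models with fixed }q.\tag{5}$$

**Lemma 5.** Let $s$ be admissible in a model with $r'=r$.

(a) In the plain scheme, if $m_1\le w/h$, then $\|s-F\|>\rho$.

(b) In the refined scheme, if $\min_im_i\le w/h$, $\Gamma^{r-1}\le B$ and $\|s-F\|\le\rho$, then
$$\int|F|\,\mathbf 1\{sF<0\}\gtrsim\delta w^{2r}.$$

*Proof:* In both cases suppose that $\|s-F\|\le\rho$. Then $e=s-F_0$ has norm $O(\rho)$.

Let $\pi_\omega$ be the density of $z$ obtained by encoding $\omega$ and drawing each $z_i$ uniformly from the plateau of its letter. Its marginal density on any $j$ shares is at most $w^{-j}$. Coordinates other than $x'$ and $z$ are always integrated uniformly. On the support of $\pi_\omega$,
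$$F_0(y_\omega,z)=\sigma_\omega(1+\delta).\tag{6}$$

*Step 1: A linear inequality.* Choose $i\le k$ with $m_i\le w/h$. In direction $i$, the grid spans at most one knot of $\mathcal V(m_i,q_i)$. So one of the blocks $\{0,\dots,p\}$ and $\{p+1,\dots,2p+1\}$ gives points in a single polynomial piece. Use that block in direction $i$ and the first block in the other directions. Let $o_j$ be the starting index in direction $j$, and put
$$\nu_\omega=\sigma_\omega2^{-pk}\prod_{j=1}^k\binom p{\omega_j-o_j}.$$
Up to a constant factor, these are the weights of a mixed $p$th difference. They satisfy $\sum|\nu_\omega|=1$ and $\sum\nu_\omega=0$.

By (6) and $|s|\le1$, we have $\sum\nu_\omega\int e(y_\omega,\cdot)\pi_\omega\le-\delta$. The function $F_0$ is quadratic in $x'$ near the grid. Lemma 2(b) therefore gives $\sum\nu_\omega e(y_\omega,\cdot)=O(w^p)$ uniformly. Subtracting the integral of this against $\pi_0$ gives
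$$\sum_\omega\nu_\omega\int e(y_\omega,\cdot)(\pi_\omega-\pi_0)\le-\delta+o(\delta).\tag{7}$$

Let $E_j$ denote averaging over $x_j$. We insert in (7) the ANOVA decomposition
$$e=\sum_{|J|\le r}e_J,\qquad e_J=\prod_{j\in J}(1-E_j)\prod_{j\notin J}E_j\,e.$$
It holds pointwise, and $\|e_J\|\le\|e\|$. A component contributes zero if it contains no share, or if it contains a coordinate outside $x'$ and $z$.

*Step 2: Proof of (a).* By Lemma 3(d), a contributing component contains all $r-1$ shares. It thus contains at most one coordinate of $x'$. If it contains none, its contribution is $O(\rho w^{-(r-1)/2})=o(\delta)$.

If it contains one, put $v(t)=\int e_J(t,z)(\pi_\omega-\pi_0)(z)\,dz$. Then $\|v\|=O(\rho w^{-(r-1)/2})$. Since $|J|=r$, only one tensor-product space contributes to this component of $s$, and $t$ is in its first position. On $[1/3,2/3]$, the function $v$ is therefore a quadratic plus a member of $\mathcal V(m_1,q_1)$ with supremum norm $O(1)$.

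Each grid coordinate lies in an interval of length $h$ inside one polynomial piece. By Lemma 2(a), $v$ is within $O(w^p)$ of a polynomial of degree less than $p$ on that interval. Its value at the grid coordinate is therefore
$$O(h^{-1/2}\|v\|+w^p)=o(\delta).$$
This contradicts (7) and proves (a).

*Step 3: Reduction to the three views.* Now use the refined scheme. Suppose that $J$ contains between 1 and $r-1$ shares. It then contains at most $r-1$ coordinates of $x'$. By Lemma 3(d), the marginal of $\pi_\omega-\pi_0$ on those shares has norm $O(B^{-1}w^{-(r-1)/2})$. Apply the definition of $\Gamma$ successively in the coordinates of $x'$ in $J$. The contribution of $e_J$ to (7) is
$$O\big(\Gamma^{r-1}B^{-1}w^{-(r-1)/2}\rho\big)=O(\delta w^{1/4}).$$

A set of $r$ shares either omits an old share, and contributes zero, or is a view. Hence
$$\sum_{j=1}^3\sum_\omega\nu_\omega\int e_{J_j}\pi_\omega\le-\delta+o(\delta).\tag{8}$$

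*Step 4: Misclassification.* Define a density $\pi_\omega^j$ on the cube as follows. Draw the shares in $J_j$ according to $\pi_\omega$. Independently, draw $z_j$ uniformly from $K_{\sigma_\omega}$, draw $x'$ uniformly from $[0,1/8]^k$, and draw any other coordinates uniformly.

On its support, $\Psi=T=\sigma_\omega/3$, $W(x',z)=W(0,z)$ and $G=0$. Therefore
$$F_0=\sigma_\omega\delta/8,\qquad\sigma_\omega F\ge\delta/9.\tag{9}$$

Every $J\ne J_j$ with $|J|\le r$ contains at most $r-1$ shares of $J_j$. The marginal of $\pi_\omega^j$ on such a set has norm $O(w^{-(r-1)/2})$. Thus
$$\int e\,\pi_\omega^j=\int e_{J_j}\pi_\omega+o(\delta).$$
By (8), there are $j$ and $\omega$ with $\sigma_\omega\int e\,\pi_\omega^j\le-\delta/4$.

Let $A$ be the part of the support of $\pi_\omega^j$ where $\sigma_\omega e<-\delta/8$, and let $|A|$ be its volume. Since $\pi_\omega^j=O(w^{-r})$,
$$\delta/8\le\int_A|e|\,\pi_\omega^j\lesssim\rho w^{-r}|A|^{1/2}.$$
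So $|A|\gtrsim w^{2r}$. By (9), $sF<0$ and $|F|\ge\delta/9$ on $A$. ∎

### E. Excluding the Other Models

The oscillating term $R$ forces any competitive model to use many basis functions in several directions.

**Lemma 6.** There is a constant $c\in(0,1)$, independent of $h$, with the following property in both schemes. If $s$ is admissible and $\|s-F\|\le c\rho$, then $r'\ge r$, and each of $m_1,\dots,m_r,m_{r'}$ is at least $wM$.

*Proof:* Let $\Delta$ be the mixed $p$th difference in $x_1,\dots,x_r$, with step $1/M$ and base point in $[2/5,3/5]^d$. For small $\varepsilon$ we have $M\ge w^{-2}$, so $\Delta F_0=O((wM)^{-p})=O(w^p)$. Also
$$|\Delta R|=2^{pr-1}\prod_{i\le r}|\cos(\pi Mx_i)|.$$

If $r'<r$, then $\Delta s=0$. If $r'\ge r$ and $m_i<wM$ for some $i\le r$, then Lemma 2(b) gives $\Delta s=O(w^p)$ outside a set of base points of measure $O(w)$. In either case, take the $L_2$ norm of $\Delta(s-F)$ over the remaining base points. This gives
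$$\rho\lesssim\|s-F\|+\|G\|+w^p,$$
which is impossible for small $c$ by (3). For $m_{r'}$, use the $p$th difference in $x_d$ in the same way. ∎

## V. Proofs of the Main Results

The hard function in each proof is $f=(1+F)/2$. Since $C_0$ does not depend on $\varepsilon$, we may let $\varepsilon\to0$ at the end of each lower bound. For a cutoff $\kappa$ as in Lemma 4(b), put
$$F_\kappa=(1-\rho)\big(F_0-\delta\kappa(x_1)T\big)+\rho R.$$
It satisfies
$$|F_\kappa|\le1,\qquad\|F_\kappa-F\|\lesssim\delta\|\kappa T\|+\delta h.\tag{10}$$
A spline within $t$ of $F_\kappa$ in the supremum norm becomes admissible after division by $1+t$, and is then within $2t$ of $F_\kappa$.

### A. Proof of Theorem 1

Choose $h$ so that $m=w/h$. For (a), use the plain scheme with $k=k_0$. Lemma 5(a) gives $\mathcal E(m,q)\ge\rho/2=m^{-\gamma+O(\varepsilon)}$.

For (b), use the refined scheme. Since $\beta-2\ge r/2$, (5) gives $\Gamma^{r-1}\le B$. By Lemma 5(b), every admissible $s$ satisfies either $\|s-F\|>\rho$ or
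$$\|s-F\|\ge\int|F|\,\mathbf 1\{sF<0\}\gtrsim\delta w^{2r}.$$
Both bounds are $m^{-\beta+O(\varepsilon)}$.

For the upper bound, take any $f\in\mathcal F$, apply (A1) to the components of $2f-1$, and rescale as above. This gives $\mathcal E(m,q)=O(m^{-\beta})$. ∎

### B. Proof of Theorem 2

Use the plain scheme, with
$$k=2,\quad N=(wM)^{r-1}w/h\quad\text{in case (a)},$$
$$k=k_0,\quad N=(w/h)^r\quad\text{in case (b)}.$$
In both cases $\rho=h^{b+1/2+O(\varepsilon)}$ and $M=h^{-(b+1/2)/\alpha+O(\varepsilon)}$.

We first show that no model in the list with $D_I\le N$ has an admissible member within $c\rho$ of $F$. In case (b), this is Lemma 5(a). In case (a), suppose there is such a member. Since $b=\alpha-1$, we have $(wM)^2>1/h$, and so $(wM)^{r+1}>N$. Lemma 6 then forces $r'=r$ and $m_1\le N/(wM)^{r-1}=w/h$. This contradicts Lemma 5(a).

Next we show that the criterion selects a model of dimension at most $N$. Let $\ell=hw^{-2r-1}$, and let $\kappa$ be a fixed smooth cutoff rescaled to width $\ell$ around $1/2$. Because $b+1/2<\alpha$, we have $w^{-1}\le M\le\ell^{-1}$.

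Take $r'=r$, all $q_i=p$, and $m_1=\lceil1/(w\ell)\rceil$. For $i\ge2$, take $m_i=\lceil M/w\rceil$ in case (a) and $m_i=m_1$ in case (b). This model has dimension $O(wN)$. By (A2), it approximates $F_\kappa$ uniformly within $O(w^p)$. By (10), it has an admissible member within $O(\delta\ell^{1/2})$ of $F$.

Given $n$, choose $h$ so that $n\delta^2\ell=wN$. Lemma 1 gives
$$E\,\mathrm{pen}(\hat I)=O(wN\log^2n)=o(N).$$
Thus $D_{\hat I}\le N$ with probability tending to one, and $E\|\hat f-f\|^2\gtrsim\rho^2$.

Finally, $n=N\rho^{-2}h^{O(\varepsilon)}$. In case (a),
$$N=\rho^{-(r-1)/\alpha-1/(\alpha-1/2)+O(\varepsilon)},$$
and in case (b), $N=\rho^{-r/\gamma+O(\varepsilon)}$. Solving for $\rho^2$ gives the stated exponents. ∎

### C. Proof of Theorem 3

For the upper bounds, apply Lemma 1 to the regular model with $q=\alpha$ and $m$ of order $n^{1/(2\alpha)}$. By the upper bound in Theorem 1(b), the squared risk is $O(n^{-\beta/\alpha}\log^2n)$. The regret bound follows from (1).

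For the lower bounds, use the refined scheme. Put $N=(w/h)^r$ and choose $h$ so that $n\rho^2=N$. Then
$$n=h^{-2\alpha+O(\varepsilon)},\qquad M=h^{-\beta/\alpha+O(\varepsilon)}.$$

Take $\kappa\equiv1$. Each $P_j$ is supported on a set of volume at most $w^rh^{-o(1)}$, so (10) gives
$$\|F_\kappa-F\|\le\rho w^{1/4}h^{-o(1)}.$$
The regular model with $q=p$ and $m=\lceil M/w\rceil$ approximates $F_\kappa$ uniformly within $O(w^p)$. Its dimension is $O(wN)$, because $\beta<\alpha$. The right side of Lemma 1 is therefore $o(\rho^2)$. With probability tending to one, $\hat s=2\hat f-1$ satisfies
$$\|\hat s-F\|\le c\rho,\qquad\mathrm{pen}(\hat I)\le N.\tag{11}$$

We check the hypotheses of Lemma 5(b) on this event. Since $\alpha>r(r+1)/2$, we have $(r+1)\beta/\alpha>r$, and hence $(wM)^{r+1}>N$. Lemma 6 forces $r'=r$. Then $\min m_i\le w/h$, and
$$\bar m\le N/(wM)^{r-1}=h^{-1-r(r-1)/(2\alpha)+O(\varepsilon)}.$$
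By (5), $\Gamma^{r-1}\le B$ for small $\varepsilon$ provided that
$$2(r-1)+\frac{r(r-1)^2}\alpha<\beta-2,\quad\text{that is,}\quad\alpha-\frac{5r}2>\frac{r(r-1)^2}\alpha.$$
This holds because $\alpha\ge r(r+3)/2+1$ implies both $\alpha-5r/2>(r-1)^2/2$ and $r/\alpha<1/2$.

Lemma 5(b) now gives
$$\mathrm{Reg}(f,\hat f)\gtrsim\delta w^{2r}=n^{-\beta/(2\alpha)+O(\varepsilon)}.$$
The lower bound for the squared risk follows from (1). ∎

### D. Adding Ramp Networks

Add to the full list the network models of [16], with the sigmoid $\min(1,\max(0,t))$. Consider a model with $l$ units and output weight bound $2\varsigma$. Let $H_{l,\varsigma}$ be the logarithm of its supremum norm covering number at radius $1/n$. Let $C_{l,\varsigma}$ be its complexity, so that $\sum e^{-C_{l,\varsigma}}\le1$. Choose its penalty to be at least $l+32(H_{l,\varsigma}+C_{l,\varsigma})$. This is permitted in [16], which bounds the penalty coefficients only from below.

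Lemma 1 remains true for the enlarged list. To see this, apply its two exponential bounds at each point of a $1/n$-net, using a projection of rank one in the first. Sum with weights $e^{-H_{l,\varsigma}-C_{l,\varsigma}}$. The resulting cost in the first bound is $16(H_{l,\varsigma}+C_{l,\varsigma})$, which is at most half the penalty, and discretization adds $O(1)$. So the upper bounds of Theorem 3 and the event (11) are unchanged.

As $h\to0$, $F_0$ converges in $C^2$ to a fixed function that is not affine in $z_1$. Hence $|\partial^2F_0/\partial z_1^2|$ is bounded below on some fixed box. A network with $l$ units has at most $2l+1$ linear pieces on each line, so its $L_2$ distance from $F_0$ is $\gtrsim l^{-2}$. For $l\le N$, this is $\gtrsim h^{2r}$, while $\rho=o(h^{2r})$ because $\beta>2r$. Thus no network is selected on the event (11), and both lower bounds of Theorem 3 persist. ∎
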